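\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.08in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathop{\mathbf{sym}}\nolimits}
\newcommand{\conv}{\mathop{\mathbf{conv}}\nolimits}

\title{Symmetry-dependent Rounding of a Convex Body without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex body $S\subset\R^n$, let $\sym(S)$ be the largest $\alpha$ such that $-\alpha(S-x)\subseteq S-x$ for some $x\in S$. Xiong and Freund recently proved that some point $c$ and some origin-centered ellipsoid $E$ satisfy
\[
 E\subseteq S-c\subseteq\sqrt{\frac{n}{\sym(S)}}\,E\,.
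\]
Their proof applies Lagrangian duality to polytopes and then passes to a limit. We give a short, self-contained proof that works on $S$ directly. The outer containment comes from one derivative of a determinant, and the inner containment from an explicit convex combination. No duality, separation or approximation argument is needed.
\end{abstract}

\section{Introduction}

Let $S\subset\R^n$ be a convex body, that is, a compact convex set with an interior point. A \emph{$\rho$-rounding} of $S$ consists of a point $c$ and an origin-centered ellipsoid $E$ with
\[
 E\subseteq S-c\subseteq\rho E\,.
\]
By the theorem of \citet{John1948}, one can always take $\rho=n$, and one can take $\rho=\sqrt n$ when $S$ has a center of symmetry. To compare the bodies lying between these two cases, one uses the quantities
\[
 \sym(x,S):=\max\{\alpha\ge0\mid-\alpha(S-x)\subseteq S-x\}\,,
 \qquad
 \sym(S):=\max_{x\in S}\sym(x,S)\,.
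\]
Both maxima are attained by compactness, and a maximizing point $x$ is a \emph{Minkowski center}.

\citet{BelloniFreund2008} showed that the smallest ellipsoid containing $S$ gives a rounding with factor $\sqrt{n/\sym(x_L,S)}$, where $x_L$ is its center. \citet{BrandenbergKoenig2015} gave the corresponding bound for the largest inscribed ellipsoid. Belloni and Freund also conjectured that the factor $\sqrt{n/\sym(S)}$ is achievable. \citet{BGG2026} obtained this factor for two homothetic ellipsoids whose centers may differ, and \citet{XiongFreund2026} obtained it with a common center. The purpose of this note is to give a simpler proof of the latter result.

\begin{theorem}[\citealp{XiongFreund2026}]\label{thm:main}
For every convex body $S\subset\R^n$ there are $c\in\R^n$ and $Q\succ0$ for which the ellipsoid $E_Q:=\{z\in\R^n\mid z^\top Qz\le1\}$ satisfies
\[
 E_Q\subseteq S-c\subseteq\sqrt{\frac{n}{\sym(S)}}\,E_Q\,.
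\]
\end{theorem}

The only earlier proof we know of is that of Xiong and Freund. They pose a regularized covering ellipsoid problem for a polytope, make it convex by a change of variables, and derive its Lagrange dual. Strong duality and the Karush--Kuhn--Tucker conditions then match an outer ellipsoid from the primal problem with an inner ellipsoid from the dual. (They also give a parallel argument with inscribed ellipsoids.) General bodies are reached through a convergent subsequence of roundings of polytopes and the continuity of $\sym$.

Our proof omits all of these steps. We keep the objective function of their reduced dual problem and their formula for the center, and we maximize that function over weighted points of $S$ itself. Moving a little weight to a point $x\in S$ shows at once that $x$ lies in the outer ellipsoid. This variation is the classical one of \citet{KieferWolfowitz1960} in $D$-optimal design, and it also drives the rounding algorithm of \citet{Khachiyan1996}. We then write each point of the inner ellipsoid as a convex combination of points of $S$. Besides linear algebra and calculus, we use only the fact that a compact set in a finite-dimensional space has a compact convex hull.

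In Section~\ref{sec:moment} we construct the rounding when $-\alpha S\subseteq S$, and in Section~\ref{sec:proof} we obtain Theorem~\ref{thm:main} by a translation.

\paragraph{Notation.}
For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively. We write $\operatorname{tr}$ for the trace and $\conv$ for the convex hull.

\section{Determinant maximization over the moments of a convex body}\label{sec:moment}

Throughout this section $S\subset\R^n$ is a convex body, and
\begin{equation}\label{eq:setup}
 0\in S\,,\qquad -\alpha S\subseteq S\,,\qquad 0<\alpha\le1\,,\qquad \theta:=\frac{1-\alpha}{2}\,.
\end{equation}
Consider the compact convex set $\mathcal M:=\conv\{(x,xx^\top)\mid x\in S\}$. Its elements are the pairs $(m,M)$ given by finite sums
\begin{equation}\label{eq:moments}
 m=\sum_i u_ia_i\,,\qquad M=\sum_i u_ia_ia_i^\top\,,
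 \qquad\text{where } a_i\in S,\quad u_i\ge0,\quad \sum_iu_i=1\,.
\end{equation}
The rounding is read off from a solution of the problem
\begin{equation}\tag{$\mathrm M_\theta$}\label{eq:problem}
 \operatorname*{maximize}_{(m,M)\in\mathcal M}\quad \det\bigl(M-\theta mm^\top\bigr)\,.
\end{equation}

\begin{lemma}\label{lem:rounding}
Problem \eqref{eq:problem} has an optimal solution $(m,M)$. For any such solution, the matrix $G:=M-\theta mm^\top$ is positive definite, and
\[
 \sqrt\alpha\,E_{G^{-1}}\subseteq S-\theta m\subseteq\sqrt n\,E_{G^{-1}}\,.
\]
\end{lemma}

The role of $\theta$ is as follows. For each $a\in S$, the body contains the segment from $-\alpha a$ to $a$, whose midpoint is $\theta a$. Combining these segments yields an inner ellipsoid centered at $\theta m$. Maximizing $\det M$ alone would yield an outer ellipsoid centered at the origin, and the term $-\theta mm^\top$ moves that center to $\theta m$ as well.

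\subsection{Outer and inner ellipsoids from optimality and feasibility}

\begin{lemma}\label{lem:outer}
Let $(m,M)$ be optimal for \eqref{eq:problem}, and suppose that $G:=M-\theta mm^\top\succ0$. Then every $x\in S$ satisfies
\begin{equation}\label{eq:outer}
 (x-\theta m)^\top G^{-1}(x-\theta m)+\theta(1-\theta)\,m^\top G^{-1}m\le n\,.
\end{equation}
\end{lemma}

\begin{proof}
For $t\in[0,1]$, the pair $(m_t,M_t):=(1-t)(m,M)+t(x,xx^\top)$ lies in $\mathcal M$. The derivative of $G_t:=M_t-\theta m_tm_t^\top$ at $t=0$ is
\begin{align*}
 \dot G&=xx^\top-M-\theta(x-m)m^\top-\theta m(x-m)^\top\\
 &=(x-\theta m)(x-\theta m)^\top+\theta(1-\theta)\,mm^\top-G\,.
\end{align*}
By optimality, $0\ge\frac{d}{dt}\log\det G_t\big|_{t=0}=\operatorname{tr}(G^{-1}\dot G)$, which is \eqref{eq:outer}.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $(m,M)\in\mathcal M$ with $M\succ0$. If $z^\top M^{-1}z\le\alpha$, then $\theta m+z\in S$.
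\end{lemma}

\begin{proof}
Write $(m,M)$ as in \eqref{eq:moments}, and set $s_i:=a_i^\top M^{-1}z$ and $r_i:=\frac12(1+s_i^2/\alpha)$. Then $\sum_iu_is_ia_i=z$ and $\sum_iu_is_i^2=z^\top M^{-1}z\le\alpha$, so that
\begin{equation}\label{eq:combination}
 \theta m+z=\sum_i u_ir_i\left(\frac{\theta+s_i}{r_i}\,a_i\right)
 \qquad\text{and}\qquad
 \sum_iu_ir_i\le1\,.
\end{equation}
Each ratio $(\theta+s_i)/r_i$ lies in $[-\alpha,1]$, because
\[
 (\theta+s_i)+\alpha r_i=\frac{(s_i+1)^2}{2}\ge0
 \qquad\text{and}\qquad
 r_i-(\theta+s_i)=\frac{(s_i-\alpha)^2}{2\alpha}\ge0\,.
\]
The point in parentheses in \eqref{eq:combination} therefore lies between $-\alpha a_i$ and $a_i$, and hence in $S$. Since $S$ is convex and contains the origin, \eqref{eq:combination} gives $\theta m+z\in S$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounding}}

\begin{proof}
An optimal solution exists because $\mathcal M$ is compact. Every pair \eqref{eq:moments} satisfies $M-mm^\top=\sum_iu_i(a_i-m)(a_i-m)^\top\succeq0$, so $M-\theta mm^\top\succeq(1-\theta)M\succeq0$. Equal weights on $n$ linearly independent points of $S$ give $M\succ0$. Hence the optimal value is positive, and $G\succ0$ at every optimal solution.

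The outer containment now follows from Lemma~\ref{lem:outer}, since the second term in \eqref{eq:outer} is nonnegative. The inner containment follows from Lemma~\ref{lem:inner}, since $M\succeq G\succ0$ implies $z^\top M^{-1}z\le z^\top G^{-1}z$ for all $z$.
\end{proof}

\begin{remark}[Connection with the regularized covering ellipsoid]
If $S$ is a polytope and the $a_i$ are restricted to a list of points generating it, then \eqref{eq:problem} is equivalent to the reduced dual problem of \citet{XiongFreund2026}, with $\theta=1/(1+\lambda)$ for their parameter $\lambda$. The observation that feasibility suffices for the inner containment is their Lemma~2.4, which they prove by comparing support functions.

The refinements in their Lemma~2.1 also follow from the proof above, for all convex bodies. The origin may be any interior point, with $\alpha=\sym(0,S)$. The center $c=\theta m$ lies in $\frac{1-\alpha}{2}S$, because $m\in S$. Finally, for $\alpha<1$ and $Q=(nG)^{-1}$, inequality \eqref{eq:outer} is their tightened outer bound $(x-c)^\top Q(x-c)\le1-\frac{1+\alpha}{1-\alpha}\,c^\top Qc$.
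\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $\alpha:=\sym(S)$. Then $\alpha>0$ because $S$ is bounded and has an interior point, and $\alpha\le1$ by comparing diameters. The statement is invariant under translations of $S$, so we may place a Minkowski center at the origin, and then \eqref{eq:setup} holds. With $m$ and $G$ as in Lemma~\ref{lem:rounding}, take $c:=\theta m$ and $Q:=(\alpha G)^{-1}$. Then
\[
 E_Q=\sqrt\alpha\,E_{G^{-1}}\subseteq S-c\subseteq\sqrt n\,E_{G^{-1}}=\sqrt{\frac{n}{\sym(S)}}\,E_Q\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Belloni and Freund(2008)]{BelloniFreund2008}
A.~Belloni and R.~M. Freund.
\newblock On the symmetry function of a convex set.
\newblock \emph{Mathematical Programming}, 111:57--93, 2008.

\bibitem[Brandenberg et~al.(2026)]{BGG2026}
R.~Brandenberg, B.~Gonz\'alez Merino, and F.~Grundbacher.
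\newblock Tight stability estimates near the simplex and applications for the Banach--Mazur distance and Rogers--Shephard-type inequalities.
\newblock arXiv:2607.27041, 2026.

\bibitem[Brandenberg and K\"onig(2015)]{BrandenbergKoenig2015}
R.~Brandenberg and S.~K\"onig.
\newblock Sharpening geometric inequalities using computable symmetry measures.
\newblock \emph{Mathematika}, 61:559--580, 2015.

\bibitem[John(1948)]{John1948}
F.~John.
\newblock Extremum problems with inequalities as subsidiary conditions.
\newblock In \emph{Studies and Essays Presented to R.~Courant on His 60th Birthday}, pages 187--204. Interscience, New York, 1948.

\bibitem[Khachiyan(1996)]{Khachiyan1996}
L.~G. Khachiyan.
\newblock Rounding of polytopes in the real number model of computation.
\newblock \emph{Mathematics of Operations Research}, 21:307--320, 1996.

\bibitem[Kiefer and Wolfowitz(1960)]{KieferWolfowitz1960}
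J.~Kiefer and J.~Wolfowitz.
\newblock The equivalence of two extremum problems.
\newblock \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Xiong and Freund(2026)]{XiongFreund2026}
Z.~Xiong and R.~M. Freund.
\newblock Symmetry-dependence in rounding of a convex body.
\newblock arXiv:2608.30876, version of September 23, 2026.

\end{thebibliography}

\end{document}
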